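# Transportation Costs in Three Dimensions Realize Every Norm: Optimism and Pessimism in Facility Location under Mean–Covariance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far apart the optimistic and pessimistic values of a capacitated facility location problem (CFLP) can be when both use the same mean and covariance of demand. Our main theorem encodes the vectors of any finite-dimensional normed space linearly as supply–demand imbalances on finitely many points of Euclidean $\mathbb R^3$, so that the optimal transportation cost equals the norm up to a factor $1+\varepsilon$. Hence every finite metric space embeds with distortion $1+\varepsilon$ into the 1-Wasserstein space over $\mathbb R^3$. This answers a question of Andoni, Naor and Neiman in every dimension at least three. Bourgain's planar case remains open. We apply the theorem to the CFLP with $k$ independent two-point demand factors, a uniform shortage penalty no smaller than any distance, and total capacity at most the total expected demand. In this setting, the worst-case expected operational cost can be nearly $\sqrt k$ times the believed cost with sites in $\mathbb R^3$, and the ratio is always $O(\sqrt k)$. In the same setting, it is $O(\sqrt{\log n})$ for $n$ sites in any metric, and $O(\sqrt{\log\log\Delta})$ for sites of aspect ratio $\Delta$ in fixed dimension.

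*Keywords:* Facility location, distributionally robust optimization, transportation cost, Wasserstein space, metric embeddings

## 1. Introduction

In this paper, we determine whether low-dimensional geometry limits the trade-off between optimism and pessimism in the capacitated facility location problem (CFLP). In this problem, facilities are opened before demand is known. Demand is then served by solving a transportation problem, with a penalty for shortages.

An optimistic planner evaluates the operational cost under one distribution. A pessimistic planner evaluates it under the worst distribution in an ambiguity set. Tsang and Shehadeh (2025) connect these two positions through a trade-off (TRO) model. Tsang and Shehadeh (n.d.) specialize this model to the CFLP with moment information and give algorithms that trace its spectrum of solutions.

These algorithms compute the trade-off on a given instance, but do not say how large it can be. Suppose the planners agree on the mean and covariance, and there is no spare capacity that could hide the fluctuations. If the operational cost were the absolute value of one imbalance, driven by independent two-point factors, their estimates would agree up to a constant. If it were an arbitrary norm of $k$ such factors, they could differ by a factor $\sqrt k$. Transportation costs between points of a low-dimensional space are very special norms, so one might expect a constant bound for them too.

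This expectation is tied to a problem in metric geometry. A metric space is *universal* if all finite metric spaces embed into it with uniformly bounded distortion. Bourgain (1986) asked whether the space of probability measures on the plane, with the transportation distance, is universal. Andoni et al. (2018) left the question open for $\mathbb R^q$ with any finite $q\ge2$. We settle it for all $q\ge3$.

### 1.1. Contributions

- We prove that every finite-dimensional normed space embeds linearly, with distortion $1+\varepsilon$, into the transportation cost space of a finite subset of $\mathbb R^3$. The image is the range of a projection of norm at most $1+\varepsilon$ (Theorem 1).
- We deduce that the 1-Wasserstein space over $\mathbb R^q$ is universal for $q\ge3$, and that the associated Banach space has no finite cotype. We also deduce that the spaces of Lipschitz functions on $\mathbb R^q$, $q\ge3$, are mutually isomorphic and fail the approximation property (Corollaries 1 and 2).
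- We show that the CFLP recourse function with sites in $\mathbb R^3$ can reproduce any norm on any bounded set, up to a factor $1+\varepsilon$. The ratio of the pessimistic to the optimistic cost is therefore unbounded, even without spare capacity (Theorem 2).
- For the demand model and penalty of Section 3, and plans without spare capacity, we prove a matching upper bound in the number of factors. We also give upper bounds in the number of sites and the aspect ratio (Theorem 3).

### 1.2. Structure of the Paper

Section 2 reviews related work, and Section 3 sets up the model. Section 4 states the main results. Section 5 describes the construction behind Theorem 1. Section 6 concludes, and Appendix A contains the proofs.

## 2. Relevant Literature

Optimization under a known mean and variance goes back to Scarf (1958). Delage and Ye (2010) developed ambiguity sets with a covariance bound. Bertsimas et al. (2010) showed that two-stage linear models with two known moments are NP-hard when the right-hand side is uncertain. For transportation recourse, Govindarajan et al. (2021) gave semidefinite bounds for a multilocation newsvendor. Foussoul and Goyal (2024) gave a polylogarithmic approximation on a general metric under mean and variance information. Agrawal et al. (2012) compared worst-case and independent distributions with equal marginals. Our comparison instead fixes the mean and all covariances.

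Next, we review the geometry of transportation costs. Bourgain (1986) proved universality of the 1-Wasserstein space over the infinite-dimensional space $\ell_1$. Godefroy and Kalton (2003) proved that every separable Banach space is isometric to a complemented subspace of its own transportation cost space. In both results the underlying space is itself of unbounded dimension. In the plane, Naor and Schechtman (2007) showed that the transportation distance does not embed into $L_1$, which is much weaker than universality.

The closest result is that of Andoni et al. (2018). For $p>1$, they embed the $1/p$-th power of every finite metric into the $p$-Wasserstein space over $\mathbb R^3$. They draw the metric as a system of curves and use the fact that many short moves are cheap when $p>1$. This mechanism is absent at $p=1$, the case that occurs in linear transportation models.

Our proof starts from the Godefroy–Kalton map and also draws a metric as a system of wires. It uses the familiar principle that a Lipschitz function is nearly affine at most scales (Bates et al., 1999; Lee and Raghavendra, 2010). The recursion resembles the spaces of Laakso (2000), and it is stopped in the manner of Ajtai et al. (1984). The new ingredient is a replication procedure that simulates wires of zero length, one coordinate direction at a time. Our upper bounds use standard tools: the random-sign rounding of Nemirovski et al. (1999) and Lipschitz truncation (Acerbi and Fusco, 1984).

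## 3. Problem Setting

Let $X$ be a set of $n\ge2$ sites with a metric $t$. Facilities and customers are placed at these sites. A location decision $o\in\mathcal O$ has fixed cost $c(o)$ and provides capacities $u=u(o)\in\mathbb R^X_+$. Each unit of unmet demand costs $b$, where $b\ge\max_{x,y}t(x,y)$. For demand $d\in\mathbb R^X_+$, the recourse cost is

$$Q(o,d)=\min_{w,r\ge0}\Big\{\sum_{x,y}t(x,y)w_{xy}+b\sum_y r_y\ \Big|\ \sum_y w_{xy}\le u_x\ \forall x,\ \ \sum_x w_{xy}+r_y\ge d_y\ \forall y\Big\}.$$

For $\xi\in\mathbb R^X$ and a scalar- or vector-valued function $f$ on $X$, write $\langle\xi,f\rangle=\sum_x\xi_xf(x)$. Let $\mathbb R^X_0$ be the set of vectors with zero sum. Define

$$\|\xi\|_{\rm tr}=\max\{\langle\xi,f\rangle\mid f\text{ is 1-Lipschitz}\}\quad(\xi\in\mathbb R^X_0),$$

$$\|\xi\|_b=\max\{\langle\xi,f\rangle\mid f\text{ is 1-Lipschitz},\ |f|\le b/2\}\quad(\xi\in\mathbb R^X).$$

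By linear programming duality, $\|\xi\|_{\rm tr}$ is the least cost of transporting the positive part of $\xi$ to its negative part. We often use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**Proposition 1.** *We have $Q(o,d)=\frac b2\langle d-u,\mathbf 1\rangle+\|d-u\|_b$. If $d-u\in\mathbb R^X_0$, then $Q(o,d)=\|d-u\|_{\rm tr}$.*

The belief $\widehat{\mathbb P}$ is the law of $\mu+A\zeta$, where $A\in\mathbb R^{X\times k}$ and $\zeta$ is uniform on $\{-1,1\}^k$. Thus it is an empirical distribution with $2^k$ scenarios. We assume that these lie in a box $\mathcal S\subset\mathbb R^X_+$. The ambiguity set is

$$\mathcal F=\{\mathbb P\text{ on }\mathcal S\mid \mathbb E_{\mathbb P}[d]=\mu,\ \operatorname{Cov}_{\mathbb P}(d)\preceq AA^\top\}.$$

For $\theta\in[0,1]$, the TRO model is

$$\upsilon^\star(\theta)=\min_{o\in\mathcal O}\Big\{c(o)+(1-\theta)\,\mathbb E_{\widehat{\mathbb P}}[Q(o,d)]+\theta\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(o,d)]\Big\}.$$

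We call $o$ *tight* if $\langle u(o),\mathbf 1\rangle\le\langle\mu,\mathbf 1\rangle$. Without tightness, the two expectations can have an infinite ratio for a trivial reason: capacity may cover every believed scenario but not a rare large one. Tightness removes this effect and isolates the role of geometry.

## 4. The Trade-Off in Three Dimensions

We first state the embedding theorem (Section 4.1) and then apply it to the CFLP (Section 4.2). Throughout, $\mathbb R^q$ carries the Euclidean distance.

### 4.1. Universality of Transportation Costs

**Theorem 1.** *Let $(Z,\|\cdot\|)$ be a finite-dimensional normed space and let $\varepsilon>0$. There are a finite set $X\subset\mathbb R^3$, a linear map $A:Z\to\mathbb R^X_0$, and a 1-Lipschitz map $\Psi:\mathbb R^3\to Z$ such that, for all $v\in Z$,*

$$\langle Av,\Psi\rangle=v\qquad\text{and}\qquad\|v\|\le\|Av\|_{\rm tr}\le(1+\varepsilon)\|v\|.$$

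The map $A$ encodes a vector as an imbalance, and $\Psi$ decodes it. Let $\mathsf F(\mathbb R^q)$ be the completion, under $\|\cdot\|_{\rm tr}$, of the finitely supported zero-sum vectors on $\mathbb R^q$. This is the Lipschitz-free space over $\mathbb R^q$. Its dual is the space $\operatorname{Lip}_0(\mathbb R^q)$ of Lipschitz functions vanishing at the origin.

**Corollary 1.** *Let $q\ge3$ and $\varepsilon>0$.*

*(a) Every finite metric space embeds with distortion at most $1+\varepsilon$ into the space of probability measures on $\mathbb R^q$ with the 1-Wasserstein distance.*

*(b) Every finite-dimensional normed space is $(1+\varepsilon)$-isomorphic to a $(1+\varepsilon)$-complemented subspace of $\mathsf F(\mathbb R^q)$. In particular, $\mathsf F(\mathbb R^q)$ has no finite cotype.*

The projection in part (b) has a further consequence. See Candido et al. (2019) for background on isomorphisms between spaces of Lipschitz functions.

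**Corollary 2.** *The Banach spaces $\operatorname{Lip}_0(\mathbb R^q)$, $q\ge3$, are mutually isomorphic and fail the approximation property.*

### 4.2. The Price of Pessimism

**Theorem 2.** *Let $k\ge1$ and $\varepsilon>0$.*

*(a) For every norm on $\mathbb R^k$ and bounded set $V\subset\mathbb R^k$, there are a CFLP instance with sites in $\mathbb R^3$, a plan $o$, and a matrix $A$ such that, with $\mu=u(o)$, every $v\in V$ satisfies $\mu+Av\ge0$ and*

$$\|v\|\le Q(o,\mu+Av)\le(1+\varepsilon)\|v\|.$$

*(b) There is an instance with $k$ factors and sites in $\mathbb R^3$, and a tight plan $o$, such that*

$$\mathbb E_{\widehat{\mathbb P}}[Q(o,d)]\le1+\varepsilon\qquad\text{and}\qquad\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(o,d)]\ge\sqrt k.$$

*The second bound is witnessed by a distribution with covariance exactly $AA^\top$. With zero fixed costs, this instance has $\upsilon^\star(1)\ge\sqrt k\,\upsilon^\star(0)/(1+\varepsilon)$.*

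The next theorem shows that the order $\sqrt k$ is the largest possible. Let $\Delta$ be the ratio of the largest to the smallest distance between distinct sites.

**Theorem 3.** *There is an absolute constant $C$ such that, in the setting of Section 3, every tight plan satisfies*

$$\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(o,d)]\le C\kappa\;\mathbb E_{\widehat{\mathbb P}}[Q(o,d)]$$

*with each of the following choices:*

*(a) $\kappa=\sqrt k$;*

*(b) $\kappa=\sqrt{\log n}$;*

*(c) $\kappa=\sqrt{q+\log\log(8\Delta)}$, if the sites lie in $\mathbb R^q$.*

In terms of the number of factors, three-dimensional instances are therefore as bad as instances in arbitrary metrics. Part (c) shows that any such example must have an aspect ratio doubly exponential in $k$, for large $k$. The instances of Theorem 2 are thus necessarily extreme.

## 5. The Replication Procedure

A finite metric is easy to draw in three dimensions if we may use wires of zero length. Each point becomes a network of wires, and two networks approach each other at the prescribed distance. The difficulty is that real segments have positive length. In Section 5.1, we define drawings with wires. In Section 5.2, we show how to remove all wires parallel to one axis.

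### 5.1. Layouts

A *grid* is a product $\Gamma=X_1\times X_2\times X_3$ of finite totally ordered sets, each with at least two elements. A *gap* is a pair of consecutive elements of some $X_i$. An *$i$-edge* joins two points that differ only in coordinate $i$, and there by a gap. An *$i$-line* is obtained by fixing the other two coordinates. The *boundary* consists of the points with at least one extreme coordinate. We write $\delta_ef$ for the difference of $f$ across an edge $e$.

**Definition 1.** A *layout* for $Z$ consists of a grid $\Gamma$, a set $\mathcal D\subseteq\{1,2,3\}$ of *pending* directions, and the following data.

(a) Each gap has an integer *rank* $r\ge0$, and each gap of rank 0 has a positive rational *length*. All gaps in directions outside $\mathcal D$ have rank 0. Edges inherit ranks and lengths from their gaps.

(b) A map $\Psi:\Gamma\to Z$ that vanishes on the boundary.

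(c) A linear map $A:Z\to\mathbb R^\Gamma_0$ with $\langle Av,\Psi\rangle=v$ for all $v$.

An edge $e$ in a pending direction is a *wire* if $\delta_{e'}\Psi=0$ for every edge $e'$ of the same line whose rank is at most that of $e$. Gaps of higher rank will later be made much longer. So, along a line, $\Psi$ will change only over distances much longer than the wires of that line.

A function $f:\Gamma\to\mathbb R$ is *admissible* if $\delta_ef=0$ on wires and $|\delta_ef|\le\operatorname{len}(e)$ on edges of rank 0. We measure a layout by two kinds of quantities:

- $\lambda_i$ is the maximum of $\|\delta_e\Psi\|/\operatorname{len}(e)$ over $i$-edges of rank 0, and is zero if there are none.
- $\gamma$ is the least constant such that $\langle Av,f\rangle\le\gamma\|v\|$ for all $v$ and all admissible $f$.

**Proposition 2.** *For every finite-dimensional $Z\ne\{0\}$ and $\eta>0$, there is a layout with $\mathcal D=\{1,2,3\}$, no gaps of rank 0 in directions 1 and 2, $\lambda_3\le1$, and $\gamma\le(1+\eta)^2$.*

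**Proposition 3.** *Consider a layout with $\gamma<\infty$. Let $j\in\mathcal D$, and suppose that the directions in $\mathcal D'=\mathcal D\setminus\{j\}$ have no gaps of rank 0. For every $\eta\in(0,1/2)$, there is a layout with pending set $\mathcal D'$, again with no gaps of rank 0 in those directions, such that*

$$\lambda'_i\le\lambda_i\ \ (i\ne j),\qquad\lambda'_j\le\lambda_j+2\eta,\qquad\gamma'\le\frac{\gamma+\eta}{1-\eta}.$$

Applying Proposition 3 to directions 3, 2 and 1, in this order, leaves an ordinary grid in $\mathbb R^3$ and yields Theorem 1.

### 5.2. Steps of the Replication Procedure

We now define the layout of Proposition 3. We tile every $j$-line with small copies of the whole layout, and repeat this for $L$ levels. A Lipschitz function has bounded energy along a line, so it can violate the $j$-wires in only a small fraction of the copies. Meanwhile, the slopes of the copies of $\Psi$ form a random walk. The ranks make its steps small enough for it to stay near zero.

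Fix a Euclidean norm $|\cdot|$ on $Z$ with $\|\cdot\|\le|\cdot|$. The construction has two large integer parameters, first $T$ and then $K$. Here and in Appendix A.3, $C$ denotes constants that depend on the given layout and on $\eta$, but not on $T$ or $K$.

**Step 1. Lengths and weights.** Give each gap of $X_j$ of rank $r\ge1$ the length $T^r$. This identifies $X_j$ with a subset of an interval $[0,H]$ containing both endpoints. Let $P$ be the product of the other two coordinate sets, so that $P$ indexes the $j$-lines. Extend $\Psi(p,s)$ to $s\in[-H,H]$ by linear interpolation and the rule $\Psi(p,-s)=\Psi(p,s)$.

Let $r_p$ be the largest rank of a wire on line $p$, with $r_p=-1$ if there is none. Put

$$W=\sum_{p\in P}T^{r_p},\qquad\alpha_p=\frac{T^{r_p}}W,\qquad\sigma^2=\sum_{p\in P}\frac{\alpha_p}{2H}\int_{-H}^H|\partial_s\Psi(p,s)|^2\,ds.$$

**Lemma 1.** *For all large $T$, there is an integer $L\ge1$ such that $L\sigma^2\le\eta^3$ and every wire $e$ on a $j$-line $p$ satisfies*

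$$\frac{\operatorname{len}(e)\,H}{L\alpha_p}\le\frac CT.$$

**Step 2. The new grid.** Choose $K\ge T$ such that all points of $\pm X_j$ are division points when $[-H,H]$ is cut into $K$ equal parts. Also require $K\ge2|X_i|$ for $i\neq j$. The *level-$\ell$ cells* are the $K^\ell$ equal subintervals of $[-H,H]$. If $s$ lies in a level-$\ell$ cell with center $c$, write $s=c+K^{-\ell}s_\ell$, with $s_\ell\in[-H,H]$. Let $X'_j$ be the set of endpoints of level-$L$ cells. Its gaps have rank 0 and their actual lengths.

For $i\ne j$, let $X'_i=X_i^L$, ordered lexicographically, with letters indexed by $0,\dots,L-1$. Every gap of $X'_i$ has the form

$$(w,a,\max,\dots,\max),\qquad(w,a^+,\min,\dots,\min),$$

where $w$ has $\ell$ letters and $(a,a^+)$ is a gap of $X_i$. We say that it has *position* $\ell$.

- If $i\notin\mathcal D$, give it rank 0 and length $K^{-\ell}\operatorname{len}(a,a^+)$.
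- If $i\in\mathcal D'$, give it rank $\operatorname{rank}(a,a^+)+(L-1-\ell)R$, where $R$ is the largest rank in the old layout.

In the second case, later positions have strictly smaller ranks. A point of the new grid $\Gamma'$ is a pair $(\mathbf p,s)$, with $\mathbf p=(p_0,\dots,p_{L-1})\in P^L$ and $s\in X'_j$.

**Step 3. The new map.** Put $g_\ell=\partial_s\Psi(p_\ell,s_\ell)$ and $G_\ell=g_0+\dots+g_{\ell-1}$, with $G_0=0$. Let $\chi_\ell=1$ if $|G_m|\le\eta$ for all $m\le\ell$, and $\chi_\ell=0$ otherwise. Note that $\chi_\ell$ depends only on $p_0,\dots,p_{\ell-1}$ and the level-$\ell$ cell. Define

$$\Psi'(\mathbf p,s)=\sum_{\ell=0}^{L-1}\chi_\ell\,K^{-\ell}\,\Psi(p_\ell,s_\ell).\tag{1}$$

Each term vanishes at the endpoints of its cells, so $\Psi'$ is well defined and continuous in $s$.

**Step 4. Averaging over copies.** Let $p_0,p_1,\dots$ be independent with distribution $\alpha$. Independently, let $c_\ell$ be the center of a uniformly random level-$\ell$ cell. Let $p_*\in P$ have both coordinates minimal, and write

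$$\mathbf p^\ell(p)=(p_0,\dots,p_{\ell-1},p,p_*,\dots,p_*).$$

For a function $f$ on $\Gamma'$, define a function $Bf$ on $\Gamma$ by

$$Bf(p,s)=\frac1L\sum_{\ell=0}^{L-1}\frac{K^\ell}2\,\mathbb E\Big[f\big(\mathbf p^\ell(p),c_\ell+K^{-\ell}s\big)+f\big(\mathbf p^\ell(p),c_\ell-K^{-\ell}s\big)\Big].\tag{2}$$

The points $c_\ell\pm K^{-\ell}s$ are endpoints of level-$(\ell+1)$ cells, so they belong to $X'_j$. Let $\beta=L^{-1}\sum_{\ell<L}\mathbb E[\chi_\ell]$. We show in Appendix A.3 that $\beta\ge1-\eta$. Finally, define $A'$ by

$$\langle A'v,f\rangle=\beta^{-1}\langle Av,Bf\rangle\quad\text{for all }f.\tag{3}$$

## 6. Conclusion

We have shown that transportation costs in $\mathbb R^3$ realize every finite-dimensional norm. Consequently, agreement on the mean and covariance does not keep the optimistic and pessimistic values of the CFLP within a constant factor, even for tight plans in three dimensions.

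Two questions remain. First, we do not settle the planar case. Our proof needs the third dimension in Proposition 2, where wires must pass one another. Second, we have not optimized the size of the construction. The exact growth of the ratio in terms of $n$ or $\Delta$, for sites in $\mathbb R^3$, is unknown.

## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Proposition 1

*Proof.* The dual of the recourse problem maximizes $\langle d,\pi\rangle-\langle u,\rho\rangle$ subject to $\pi_y-\rho_x\le t(x,y)$, $0\le\pi\le b$, and $\rho\ge0$. Any 1-Lipschitz $f:X\to[0,b]$ gives the feasible pair $\pi=\rho=f$.

Conversely, given a feasible pair, put $f(y)=\min\{b,\min_x(\rho_x+t(x,y))\}$. This function is 1-Lipschitz, takes values in $[0,b]$, and satisfies $\pi\le f\le\rho$. Since $d,u\ge0$, it follows that $Q(o,d)$ is the maximum of $\langle d-u,f\rangle$ over 1-Lipschitz $f:X\to[0,b]$.

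Subtracting $b/2$ from $f$ proves the first claim. Every 1-Lipschitz function has oscillation at most $b$, which proves the second. □

### Appendix A.2. Proof of Proposition 2

*Proof.* We first give a finite version of the map of Godefroy and Kalton (2003). Let $\rho$ be a smooth, compactly supported probability density on $Z$. The signed measure $\nu_v=-\partial_v\rho(z)\,dz$ is linear in $v$, and

$$\int f\,d\nu_v=\lim_{h\downarrow0}\int\frac{f(z+hv)-f(z)}h\,\rho(z)\,dz$$

for Lipschitz $f$. Thus $\nu_v$ has total mass zero, $\int z\,d\nu_v=v$, and $\int f\,d\nu_v\le\|v\|$ for 1-Lipschitz $f$.

Triangulate a cube containing the support of $\rho$, and let $M=\{z_1,\dots,z_m\}$ be the set of vertices. Distribute the mass at each point among the vertices of its simplex according to its barycentric coordinates. This preserves the total mass and the first moment. It changes the integral of a 1-Lipschitz function by at most the mesh size times the total variation of $\nu_v$. For a fine triangulation, we obtain a linear map $A_0:Z\to\mathbb R^M_0$ with

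$$\sum_a(A_0v)_a\,z_a=v,\qquad\|A_0v\|_{\rm tr}\le(1+\eta)\|v\|,\tag{A.1}$$

where $M$ carries the metric of $Z$.

Let $X_1=X_2=\{0,\dots,m+1\}$. The first and last gaps have rank 2, and the others have rank 1.

The set $X_3$ has a first element, a last element, and two consecutive interior elements $(a,a',0)$ and $(a,a',1)$ for each pair $1\le a<a'\le m$. Its first and last gaps have rank 1, and the others have rank 0. The gap from $(a,a',0)$ to $(a,a',1)$ gets a rational length between $\|z_a-z_{a'}\|$ and $(1+\eta)\|z_a-z_{a'}\|$. The remaining gaps of rank 0 get a rational length at least the diameter of $M$.

Set $\Psi=0$ on the boundary. At interior points, set

$$\Psi\big(x,y,(a,a',\tau)\big)=\begin{cases}z_a&\text{if }y=a\text{ and }(x,\tau)\ne(a',1),\\ z_x&\text{otherwise.}\end{cases}$$

Between heights $(a,a',0)$ and $(a,a',1)$, the map changes only at $(x,y)=(a',a)$, from $z_a$ to $z_{a'}$. All interior values lie in $M$. Hence $\lambda_3\le1$.

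On each of the following lines, $\Psi$ is constant at the interior points, so all edges between interior points are wires:

- the 3-line $(a,a,\cdot)$, where $\Psi=z_a$;
- the 1-line $(\cdot,a,(a,a',0))$, where $\Psi=z_a$;
- the 2-line $(a',\cdot,(a,a',1))$, where $\Psi=z_{a'}$.

Let $f$ be admissible. It has a single value $F_a$ at the interior points of $(a,a,\cdot)$. The other two families of wires give $f(a',a,(a,a',0))=F_a$ and $f(a',a,(a,a',1))=F_{a'}$. Therefore $|F_a-F_{a'}|\le(1+\eta)\|z_a-z_{a'}\|$.

Define $Av$ by placing the weight $(A_0v)_a$ at a fixed interior point of the line $(a,a,\cdot)$. By (A.1), $\langle Av,\Psi\rangle=v$ and $\gamma\le(1+\eta)^2$. □

### Appendix A.3. Proof of Proposition 3

*Proof of Lemma 1.* A gap of $X_j$ of rank $r$ has length between $T^r/C$ and $CT^r$. On line $p$, the map $\Psi$ changes only across edges of rank at least $r_p+1$. Hence

$$\int_{-H}^H|\partial_s\Psi(p,s)|^2\,ds\le CT^{-r_p-1}.$$

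It follows that $\sigma^2\le C_1/(TWH)$, for a constant $C_1$ independent of $T$.

Take $L=\lfloor\eta^3TWH/C_1\rfloor$, so that $L\sigma^2\le\eta^3$. All edges of a boundary line are wires, so $W\ge1$. Also $H\ge1/C$. Thus $L\ge1$ and $L\ge TWH/C$ for large $T$. A wire $e$ on line $p$ has length at most $CT^{r_p}$, and so

$$\frac{\operatorname{len}(e)H}{L\alpha_p}\le\frac{CT^{r_p}HW}{L\,T^{r_p}}\le\frac CT.\qquad\square$$

*Proof of Proposition 3.* We verify the construction of Section 5.2 in five parts.

*Part 1. The slopes of $\Psi'$.* Every term of (1) vanishes on the boundary of $\Gamma'$.

Let $i\ne j$, and let $e'$ be an $i$-edge of position $\ell$. The terms of (1) with index below $\ell$ agree at its endpoints, and so does $\chi_\ell$. The terms with index above $\ell$ vanish at both endpoints, because the corresponding $i$-letters are extreme. Therefore

$$\delta_{e'}\Psi'=\chi_\ell K^{-\ell}\big[\Psi(p_\ell^+,s_\ell)-\Psi(p_\ell,s_\ell)\big],\tag{A.2}$$

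where $p_\ell$ and $p_\ell^+$ differ by the underlying gap of $X_i$. The bracket is a convex combination of differences of $\Psi$ across old edges over that gap. Hence $\lambda'_i\le\lambda_i$.

In direction $j$, we have $\partial_s\Psi'=\sum_\ell\chi_\ell g_\ell=G_m+g_m$, where $m$ is the last index with $\chi_m=1$. Here $\|G_m\|\le\eta$ and $\|g_m\|\le\max\{\lambda_j,C/T\}$. Thus $\lambda'_j\le\lambda_j+2\eta$ for large $T$.

*Part 2. The identity $\langle A'v,\Psi'\rangle=v$.* Draw the letters independently from $\alpha$, and draw $s$ uniformly from $[-H,H]$. The vector $g_\ell$ depends only on $p_\ell$ and on which of the $K$ parts of $[-H,H]$ contains $s_\ell$. So the $g_\ell$ are independent. They have mean zero because $\Psi(p,\pm H)=0$, and $\mathbb E|g_\ell|^2=\sigma^2$. Doob's maximal inequality and Lemma 1 give

$$\Pr(\chi_\ell=0)\le L\sigma^2/\eta^2\le\eta.$$

Thus $\beta\ge1-\eta$.

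Now insert $\Psi'$ in the $\ell$-th summand of (2).

- Terms of (1) with index above $\ell$ vanish, since $\Psi(p_*,\cdot)=0$.
- The term with index $\ell$ contributes $\mathbb E[\chi_\ell]\,\Psi(p,s)$.
- Terms with index below $\ell$ do not depend on $p$ and are affine on the level-$\ell$ cell. Their average at $c_\ell\pm K^{-\ell}s$ therefore depends on neither $p$ nor $s$.

So $B\Psi'$ equals $\beta\Psi$ plus a constant. Since $Av$ has zero sum, (3) gives $\langle A'v,\Psi'\rangle=v$. Since $B$ maps constants to constants, $A'v$ has zero sum. We have therefore defined a layout.

In the remaining parts, $f$ is an admissible function of the new layout.

*Part 3. Later letters have little effect.* Let $s$ be an endpoint of a level-$(\ell+1)$ cell, and let $\mathbf p,\mathbf p'\in P^L$ agree in letters $0,\dots,\ell$. We claim that

$$|f(\mathbf p,s)-f(\mathbf p',s)|\le CK^{-\ell-1}.\tag{A.3}$$

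Change the two coordinates $i\ne j$ one at a time. Only edges of position greater than $\ell$ are traversed.

Suppose $i\in\mathcal D'$. We have $s_m=\pm H$ for all $m>\ell$. By (A.2), $\Psi'$ is constant across every edge of the line with position greater than $\ell$. These edges have smaller ranks than all other edges of the line. They are therefore wires, and $f$ does not change across them.

Suppose $i\notin\mathcal D$. Since $K\ge2|X_i|$, the total length traversed is at most

$$C\sum_{m>\ell}|X_i|^{m-\ell-1}K^{-m}\le 2CK^{-\ell-1}.$$

This proves (A.3).

*Part 4. The function $Bf$ is nearly admissible.* Put $\omega=C/\sqrt T+C/K$. We show that $|\delta_eBf|\le\operatorname{len}(e)+\omega$ on old edges of rank 0, and $|\delta_eBf|\le\omega$ on old wires.

(i) Let $e$ be an $i$-edge with $i\ne j$, joining $(p,s)$ to $(p^+,s)$. In the $\ell$-th summand of (2), pass from $\mathbf p^\ell(p)$ to $\mathbf p^\ell(p^+)$ in two moves. First change all later $i$-letters to their maximum. After multiplication by $K^\ell$, this costs at most $C/K$ by (A.3). Then cross one edge $e'$ of position $\ell$.

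If $e$ has rank 0, then $e'$ has length $K^{-\ell}\operatorname{len}(e)$. Hence $|\delta_eBf|\le\operatorname{len}(e)+C/K$.

If $e$ is a wire, we claim that $e'$ is a wire. Consider an edge on the line of $e'$ whose rank is no larger than that of $e'$. If its position exceeds $\ell$, then $\Psi'$ is constant across it, as in Part 3. Otherwise its position is $\ell$, and $s_\ell=\pm s$. By (A.2), its difference is then a multiple of $\delta_{\tilde e}\Psi$, where $\tilde e$ lies on the line of $e$ and has rank at most that of $e$. This difference is zero. So $e'$ is a wire, and $|\delta_eBf|\le C/K$.

(ii) Let $e$ be a $j$-edge of rank 0. All new $j$-edges have rank 0, so $f$ is 1-Lipschitz in $s$. Hence (2) gives $|\delta_eBf|\le\operatorname{len}(e)$.

(iii) Let $e=[s',s'']$ be a wire on the $j$-line $p$. For a word $\mathbf p$, let $h$ be the derivative of the linear interpolant of $f(\mathbf p,\cdot)$. Then $|h|\le1$. Let $h_\ell$ be obtained by averaging $h$ over each level-$\ell$ cell, and put $D_\ell=h_{\ell+1}-h_\ell$. These functions are orthogonal. Hence, for every word,

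$$\sum_{\ell=0}^{L-1}E_\ell(\mathbf p)\le1,\qquad\text{where }E_\ell(\mathbf p)=\frac1{2H}\int_{-H}^HD_\ell^2.\tag{A.4}$$

In the $\ell$-th summand of $\delta_eBf$, replace the trailing letters $p_*$ by independent letters drawn from $\alpha$. By (A.3), this changes the summand by at most $C/K$. The summand becomes the expectation, conditional on $p_\ell=p$, of

$$Y_\ell=\frac12\int_{s'}^{s''}\big[h(c_\ell+K^{-\ell}s)-h(c_\ell-K^{-\ell}s)\big]\,ds.$$

Both intervals of integration correspond to unions of level-$(\ell+1)$ cells, so we may replace $h$ by $h_{\ell+1}$. Since $h_\ell$ is constant on the level-$\ell$ cell, we may then replace $h_{\ell+1}$ by $D_\ell$. The Cauchy–Schwarz inequality gives

$$Y_\ell^2\le\operatorname{len}(e)\,H\cdot\frac1{2H}\int_{-H}^HD_\ell(c_\ell+K^{-\ell}s)^2\,ds.$$

The average of the last factor over $c_\ell$ is $E_\ell(\mathbf p)$. Moreover, $\mathbb E[E_\ell\mid p_\ell=p]\le\mathbb E[E_\ell]/\alpha_p$. Jensen's inequality, (A.4) and Lemma 1 now yield

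$$|\delta_eBf|\le\Big(\frac{\operatorname{len}(e)H}{L\alpha_p}\sum_\ell\mathbb E[E_\ell]\Big)^{1/2}+\frac CK\le\frac C{\sqrt T}+\frac CK.$$

*Part 5. The bound on $\gamma'$.* Consider the graph on $\Gamma$ formed by the old wires. On each connected component, replace $Bf$ by its value at one vertex, and call the result $\tilde f$. By Part 4, $|\tilde f-Bf|\le|\Gamma|\omega$ everywhere. The old lengths of rank 0 are fixed positive numbers, so $\tilde f/(1+C\omega)$ is admissible for the old layout. Hence

$$\langle Av,Bf\rangle\le\big(\gamma(1+C\omega)+C\omega\big)\|v\|.$$

The old layout and $\gamma$ do not depend on $T$ or $K$, and $K\ge T$. For large $T$, the right-hand side is therefore at most $(\gamma+\eta)\|v\|$. By (3) and $\beta\ge1-\eta$, we obtain $\gamma'\le(\gamma+\eta)/(1-\eta)$. □

### Appendix A.4. Proof of Theorem 1

*Proof.* We may assume $Z\ne\{0\}$. Start from Proposition 2, and apply Proposition 3 with $j=3$, $j=2$ and $j=1$. The resulting layout has no pending direction. It satisfies $\lambda_1+\lambda_2+\lambda_3\le1+6\eta$ and $\gamma\le1+O(\eta)$, where the implied constant is absolute.

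Every gap now has a length, so we may regard $\Gamma$ as a rectangular grid $X\subset\mathbb R^3$. There are no wires. Thus every Euclidean 1-Lipschitz function is admissible, and $\|Av\|_{\rm tr}\le\gamma\|v\|$.

Extend $\Psi$ multilinearly on each box of the grid, and by zero outside the grid. The extension is continuous, and its $i$-th partial derivative has norm at most $\lambda_i$. It is therefore $(1+6\eta)$-Lipschitz. Dilate space by $1+6\eta$. Then $\Psi$ is 1-Lipschitz, and for small $\eta$,

$$\|Av\|_{\rm tr}\le(1+6\eta)\gamma\|v\|\le(1+\varepsilon)\|v\|.$$

Finally, let $z^*$ be a linear functional of norm one with $z^*(v)=\|v\|$. Since $z^*\circ\Psi$ is 1-Lipschitz, $\|Av\|_{\rm tr}\ge\langle Av,z^*\circ\Psi\rangle=\|v\|$. □

### Appendix A.5. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Regard $\mathbb R^3$ as a subspace of $\mathbb R^q$, and compose $\Psi$ with the orthogonal projection onto it.

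(a) A metric space with $m$ points is isometric to a finite set $V\subset\ell_\infty^m$. Apply Theorem 1 to $Z=\ell_\infty^m$. Choose a positive vector $\mu$ with $\mu+Av\ge0$ for all $v\in V$. The vectors $(\mu+Av)/\langle\mu,\mathbf 1\rangle$ are probability measures. Their Wasserstein distances are $\|A(v-v')\|_{\rm tr}/\langle\mu,\mathbf 1\rangle$, which proves the claim.

(b) The map $\xi\mapsto A\langle\xi,\Psi\rangle$ extends to a projection of $\mathsf F(\mathbb R^q)$ onto $A(Z)$, of norm at most $1+\varepsilon$. Taking $Z=\ell_\infty^k$ gives $k$ vectors of norm at least 1, all of whose signed sums have norm at most $1+\varepsilon$. As $k$ is arbitrary, this rules out finite cotype. □

*Proof of Corollary 2.* Let $C_1$ be the $\ell_1$-sum of a sequence of finite-dimensional spaces that is dense in the Banach–Mazur sense. We use three published results.

- Kaufmann (2015): $\mathsf F(\mathbb R^q)$ is isomorphic to the $\ell_1$-sum of countably many copies of itself.
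- Johnson (1972): if a separable space contains a complemented copy of $C_1$, its dual is isomorphic to $C_1^*$. Moreover, the dual of every separable Banach space is isomorphic to a complemented subspace of $C_1^*$.
- Enflo (1973): some separable reflexive Banach space fails the approximation property.

By the first result and Corollary 1(b), $\mathsf F(\mathbb R^q)$ contains a complemented copy of $C_1$ for $q\ge3$. By the second, $\operatorname{Lip}_0(\mathbb R^q)$ is isomorphic to $C_1^*$. Enflo's space is the dual of a separable space, so it is complemented in $C_1^*$. The approximation property passes to complemented subspaces, so $C_1^*$ fails it. □

### Appendix A.6. Proof of Theorem 2

*Proof.* (a) Take $X$ and $A$ from Theorem 1. Place one facility and one customer at each site, and choose $b$ larger than the diameter. Give every facility the same capacity, at least $\sup_{v\in V}\|Av\|_\infty$. Let $o$ open all facilities, and put $\mu=u(o)$. Proposition 1 gives $Q(o,\mu+Av)=\|Av\|_{\rm tr}$ for $v\in V$.

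(b) Apply (a) to the $\ell_\infty$ norm and $V=[-\sqrt k,\sqrt k]^k$. Take $\mathcal S=\{d\mid0\le d\le2\mu\}$. The plan $o$ is tight. Every $\zeta\in\{-1,1\}^k$ has norm 1, so the believed cost is at most $1+\varepsilon$.

Now let $v$ be uniform on the $2k$ vectors $\pm\sqrt k\,e_l$. It has mean zero and identity covariance. So the law of $\mu+Av$ lies in $\mathcal F$ and has covariance $AA^\top$. Its cost is always at least $\|v\|_\infty=\sqrt k$.

With zero fixed costs, opening all facilities is optimal for every $\theta$. This gives the last claim. □

### Appendix A.7. Proof of Theorem 3

*Proof.* Here $|\cdot|$ is the Euclidean norm on $\mathbb R^k$, and $C$ denotes absolute constants. Put $U=\mathbb E\|A\zeta\|_b$. It suffices to prove that

$$\mathbb E_{\mathbb P}\|d-\mu\|_b\le C\kappa U\quad\text{for all }\mathbb P\in\mathcal F.\tag{A.5}$$

Indeed, by convexity and the symmetry of $\zeta$, we have $\mathbb E\|\mu-u+A\zeta\|_b\ge\max\{\|\mu-u\|_b,U\}$. The linear term in Proposition 1 has the same expectation under all distributions in $\mathcal F$, and this expectation is nonnegative for a tight plan. The theorem then follows from (A.5) and the triangle inequality.

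Fix $\mathbb P\in\mathcal F$. The covariance bound implies that $d-\mu=Av$ almost surely, where $v=A^+(d-\mu)$, $A^+$ is the pseudoinverse, and $\mathbb E[vv^\top]\preceq I$.

(a) We have $\mathbb E\|Av\|_b\le\sqrt k\max_{|a|=1}\|Aa\|_b$. This maximum equals $|A^\top f|$ for some $f$ feasible in the definition of $\|\cdot\|_b$. By Khintchine's inequality, $|A^\top f|\le C\,\mathbb E|\langle A\zeta,f\rangle|\le CU$.

For (b) and (c), let $\mathcal K$ be the set of 1-Lipschitz maps $F:X\to\mathbb R^k$ with $|F|\le b/2$. Let $A_x$ be the row of $A$ at $x$, and put

$$\Lambda=\max_{F\in\mathcal K}\sum_xA_x\cdot F(x).$$

Choose measurably a function $f_v$ attaining $\|Av\|_b$. Since $\mathbb E|a\cdot v|\le1$ for every unit vector $a$, the map $x\mapsto\mathbb E[f_v(x)v]$ belongs to $\mathcal K$. Hence $\mathbb E\|Av\|_b\le\Lambda$.

Let $F$ attain $\Lambda$, and put $f=\zeta\cdot F$. Suppose we have a random set $G\subseteq X$ and numbers $\lambda,p$ with the following properties:

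- On $G$, the function $f$ is $\lambda$-Lipschitz and $|f|\le\lambda b/2$.
- For every $x$, we have $\Pr(x\notin G)\le p$.
- We have $(2+\lambda)(2p)^{1/4}\le1/2$.

Extend $f|_G$ to a $\lambda$-Lipschitz function $\varphi$ on $X$ with $|\varphi|\le\lambda b/2$. Put $h=f-\varphi$ and $F'(x)=\mathbb E[h(x)\zeta]$.

The difference $h(x)-h(y)$ vanishes outside an event of probability at most $2p$, and its $L^4$ norm is at most $(2+\lambda)t(x,y)$. For a unit vector $a$, Hölder's inequality gives

$$|a\cdot(F'(x)-F'(y))|\le(2+\lambda)(2p)^{1/4}\,t(x,y)\le t(x,y)/2.$$

In the same way, $|F'|\le b/4$. Thus $2F'\in\mathcal K$, and

$$\Lambda=\mathbb E\langle A\zeta,f\rangle=\mathbb E\langle A\zeta,\varphi\rangle+\sum_xA_x\cdot F'(x)\le\lambda U+\Lambda/2.$$

So $\Lambda\le2\lambda U$, and it remains to construct $G$.

We put $x$ in $G$ if $|f(x)|\le\lambda_0b/2$ and $|f(y)-f(y')|\le\lambda_0t(y,y')$ for each pair $(y,y')$ in a list attached to $x$. If every list has at most $m$ pairs, Hoeffding's inequality allows $p=2(m+1)e^{-\lambda_0^2/2}$. With $\lambda_0=C\sqrt{\log(m+2)}$, the third property then holds for every $\lambda\le18\lambda_0$.

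(b) Attach to $x$ all pairs $(x,y)$. Then $m\le n$, and the first property holds with $\lambda=\lambda_0$.

(c) Scale the metric and $b$ so that the smallest distance is 1. For $0\le l\le J=\lceil\log_2\Delta\rceil$, let $N_l$ be a maximal subset of $X$ with pairwise distances at least $2^l$. Thus $N_0=X$. Let $x_l$ be a point of $N_l$ nearest to $x$, so that $t(x,x_l)<2^l$.

Attach to $x$ the pairs $(x_l,x_{l+1})$ for $l<J$. Also attach the pairs $(x_l,y)$ with $y\in N_l$ and $t(x_l,y)\le3\cdot2^l$. A volume comparison gives $m\le(J+1)(7^q+1)$.

For distinct $x,y\in G$, choose $l$ with $2^{l-1}<t(x,y)\le2^l$. The chain $x=x_0,\dots,x_l,y_l,\dots,y_0=y$ uses only attached pairs, and its length is at most $9\cdot2^l\le18\,t(x,y)$. So the first property holds with

$$\lambda=18\lambda_0\le C\sqrt{q+\log\log(8\Delta)}.$$

This proves (A.5) in all three cases. □

## References

Acerbi, E., Fusco, N., 1984. Semicontinuity problems in the calculus of variations. Archive for Rational Mechanics and Analysis 86, 125–145.

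Agrawal, S., Ding, Y., Saberi, A., Ye, Y., 2012. Price of correlations in stochastic optimization. Operations Research 60, 150–162.

Ajtai, M., Komlós, J., Tusnády, G., 1984. On optimal matchings. Combinatorica 4, 259–264.

Andoni, A., Naor, A., Neiman, O., 2018. Snowflake universality of Wasserstein spaces. Annales Scientifiques de l'École Normale Supérieure 51, 657–700.

Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G., 1999. Affine approximation of Lipschitz functions and nonlinear quotients. Geometric and Functional Analysis 9, 1092–1127.

Bertsimas, D., Doan, X.V., Natarajan, K., Teo, C.P., 2010. Models for minimax stochastic linear optimization problems with risk aversion. Mathematics of Operations Research 35, 580–602.

Bourgain, J., 1986. The metrical interpretation of superreflexivity in Banach spaces. Israel Journal of Mathematics 56, 222–230.

Candido, L., Cúth, M., Doucha, M., 2019. Isomorphisms between spaces of Lipschitz functions. Journal of Functional Analysis 277, 2697–2727.

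Delage, E., Ye, Y., 2010. Distributionally robust optimization under moment uncertainty with application to data-driven problems. Operations Research 58, 595–612.

Enflo, P., 1973. A counterexample to the approximation problem in Banach spaces. Acta Mathematica 130, 309–317.

Foussoul, A., Goyal, V., 2024. Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Godefroy, G., Kalton, N.J., 2003. Lipschitz-free Banach spaces. Studia Mathematica 159, 121–141.

Govindarajan, A., Sinha, A., Uichanco, J., 2021. Distribution-free inventory risk pooling in a multilocation newsvendor. Management Science 67, 2272–2291.

Johnson, W.B., 1972. A complementary universal conjugate Banach space and its relation to the approximation problem. Israel Journal of Mathematics 13, 301–310.

Kaufmann, P.L., 2015. Products of Lipschitz-free spaces and applications. Studia Mathematica 226, 213–227.

Laakso, T.J., 2000. Ahlfors Q-regular spaces with arbitrary Q > 1 admitting weak Poincaré inequality. Geometric and Functional Analysis 10, 111–123.

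Lee, J.R., Raghavendra, P., 2010. Coarse differentiation and multi-flows in planar graphs. Discrete & Computational Geometry 43, 346–362.

Naor, A., Schechtman, G., 2007. Planar earthmover is not in $L_1$. SIAM Journal on Computing 37, 804–826.

Nemirovski, A., Roos, C., Terlaky, T., 1999. On maximization of quadratic form over intersection of ellipsoids with common center. Mathematical Programming 86, 463–473.

Scarf, H., 1958. A min-max solution of an inventory problem, in: Studies in the Mathematical Theory of Inventory and Production. Stanford University Press, pp. 201–209.

Tsang, M.Y., Shehadeh, K.S., 2025. On the tradeoff between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. INFORMS Journal on Optimization.

Tsang, M.Y., Shehadeh, K.S., n.d. Algorithmic approaches for identifying the trade-off between pessimism and optimism in a stochastic fixed charge facility location problem. Preprint, Optimization Online.
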